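# Short proofs of the convex hull representations for low-dimensional quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract** For $\mathscr F\subset\Re^n$, let $\mathscr C$ denote the convex hull of the matrices $\binom1x\binom1x^T$, $x\in\mathscr F$. Anstreicher and Burer showed that when $\mathscr F$ is a box and $n=2$, the set $\mathscr C$ is described by semidefiniteness together with the constraints of the reformulation-linearization technique (RLT). We prove this directly, using one Cholesky factorization of order two, one ratio test and the rounding of one coordinate. The proof involves no completely positive matrices, extreme points or duality, and it gives an explicit decomposition using at most four points of the box. We also give short, self-contained proofs of their representations for the standard simplex with $n\le4$ and for triangulated polytopes with $n\le3$. These rest on a single linear combination of at most three columns of a doubly nonnegative matrix.

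**Keywords** Quadratic form · convex hull · semidefinite programming · reformulation-linearization technique · doubly nonnegative matrix

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Given $\mathscr F\subset\Re^n$, put
$$\mathscr C=\operatorname{Conv}\left\{\binom1x\binom1x^T \,\middle|\, x\in\mathscr F\right\}.$$
A tractable description of $\mathscr C$ turns every quadratic minimization problem over $\mathscr F$ into a convex problem. Anstreicher and Burer [1] found such descriptions for the standard simplex with $n\le4$, the box with $n=2$, and triangulated polytopes with $n\le3$. We regard the box result as their main theorem, but we prove all three, as Theorems 1–3 below. The theorems are theirs, and our contribution is the proofs.

The arguments in [1] depend on the fact that a doubly nonnegative matrix of order at most four is completely positive. This is due to Diananda [8] and Maxfield and Minc [11], and is obtained in [1] from the characterization of completely positive graphs [10]. For the box it is combined with Burer's completely positive representation of quadratic programs [4]. Later work gives other routes. Burer [5] treats low-dimensional polyhedra geometrically. Burer, Natarajan and Willemsen [7] prove an exactness result for submodular objectives that yields the box theorem after a variable is complemented. For $n=2$ their proof uses Pataki's rank bound and a separate analysis of solutions of rank two.

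The work closest to our proof for the box is that of Hössjer and Sjölander [9, Theorem 2], who give sharp bounds on the covariance of two bounded random variables with known means and variances. By convexity, their statement amounts to the box theorem. Their extremal distribution is a two-point distribution on a line, perturbed by a conditionally centered error in the second coordinate, and ours has the same shape. They locate the two points through a max-min problem that is solved in three cases, and they specify the error by its conditional moments. We start instead from the Cholesky factorization of the given covariance matrix. The RLT upper bounds then say directly that the two points fit in the box, so the optimization problem and its cases disappear. Rounding a coordinate supplies an error that stays in the box.

For the simplex we use the familiar device of subtracting a nonnegative rank-one matrix from a doubly nonnegative one; see for example [3,6]. The only zero pattern that causes difficulty is that of a 4-cycle, which is covered by the theorem of Berman and Grone on bipartite graphs [2]. We handle it with one explicit vector, so no result on complete positivity is needed.

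Section 2 treats the simplex. Section 3 treats the box and is independent of Section 2. Section 4 deduces the result for triangulated polytopes. Beyond elementary linear algebra, the only fact that we use without proof is Minkowski's theorem that a compact convex set in finite dimensions is the convex hull of its extreme points. Section 3 does not use even this.

**Notation.** The vector of ones is $e$, the $j$th unit vector is $e_j$, and $E=ee^T$. We write $X\succeq0$ if $X$ is symmetric and positive semidefinite, while $\ge$ is meant componentwise. The doubly nonnegative cone is $\mathrm{DNN}=\{X \mid X\succeq0,\ X\ge0\}$, and $A\bullet X=\operatorname{tr}(AX^T)$. All random vectors take finitely many values, and $\mathbb E$ denotes expectation.

## 2 The simplex

Let $\mathscr F=\mathscr S=\{x\in\Re^n \mid x\ge0,\ e^Tx=1\}$, and define
$$\mathscr K=\{X\in\mathrm{DNN} \mid E\bullet X=1\},\qquad 
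\mathscr D_S=\left\{\begin{pmatrix}1&e^TX\\ Xe&X\end{pmatrix} \,\middle|\, X\in\mathscr K\right\}.$$
The following lemma finds a rank-one matrix that can be subtracted from $X$.

**Lemma 1** *Let $X\in\mathrm{DNN}$ be nonzero and of order $n\le4$. Then the range of $X$ contains a nonzero vector $z\ge0$ such that $z_iz_j=0$ whenever $X_{ij}=0$.*

*Proof* Let $c_1,\dots,c_n$ be the columns of $X$, numbered so that $c_1$ has the fewest positive entries among the nonzero columns. Since $X\succeq0$, we have $X_{ii}>0$ whenever $c_i\ne0$.

If $z=c_1$ fails, there are $i,j$ with $X_{1i}>0$, $X_{1j}>0$ and $X_{ij}=0$. Then $X_{11},X_{ii},X_{jj}>0$ and the indices $1,i,j$ are distinct, so we may take $i=2$ and $j=3$. Now $c_1$ has at least three positive entries, while $c_2$ and $c_3$ have at most $n-1\le3$. By the choice of $c_1$, it follows that $n=4$ and that each of these columns has exactly three. Their signs are therefore
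$$c_1=(+,+,+,0)^T,\qquad c_2=(+,+,0,+)^T,\qquad c_3=(+,0,+,+)^T.$$
Exchanging the indices 2 and 3 if necessary, assume that $X_{34}X_{12}\ge X_{24}X_{13}$. The vector $w=X_{34}c_2-X_{24}c_3$ then has $w_1\ge0$, $w_2>0$, $w_3<0$ and $w_4=0$. Choose $t>0$ so that the third entry of $z=c_1+tw$ vanishes. Then $z$ has signs $(+,+,0,0)^T$, and it has the required property because $X_{11},X_{12},X_{22}>0$. □

**Theorem 1** *For $\mathscr F=\mathscr S\subset\Re^n$ we have $\mathscr C\subset\mathscr D_S$, with equality if $n\le4$.*

*Proof* The affine map from $\mathscr K$ onto $\mathscr D_S$ sends $zz^T$ to $\binom1z\binom1z^T$ for each $z\in\mathscr S$. Since $\mathscr K$ is convex and contains these matrices $zz^T$, the inclusion follows. For equality it suffices to show that
$$\mathscr K=\operatorname{Conv}\{zz^T \mid z\in\mathscr S\}\qquad(n\le4). \tag{1}$$
Let $X$ be an extreme point of the compact convex set $\mathscr K$. Take $z=Xu$ as in Lemma 1, scaled so that $z\in\mathscr S$. The Cauchy–Schwarz inequality gives $(v^Tz)^2\le(u^TXu)(v^TXv)$ for every $v$, so $X-\varepsilon zz^T\succeq0$ for small $\varepsilon\in(0,1)$. Also $X-\varepsilon zz^T\ge0$ for small $\varepsilon$, because $zz^T$ vanishes wherever $X$ does. Hence $X'=(X-\varepsilon zz^T)/(1-\varepsilon)$ lies in $\mathscr K$. As $X=\varepsilon zz^T+(1-\varepsilon)X'$ is extreme, $X=zz^T$. Minkowski's theorem now gives (1). □

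The restriction $n\le4$ cannot be dropped; see [1, Section 2].

## 3 The box

Let $\mathscr F=\mathscr B=\{x\in\Re^n \mid 0\le x\le e\}$. The RLT constraints [12,13] are the linearized pairwise products of the bounds $x_i\ge0$ and $1-x_i\ge0$. For a symmetric matrix $X$ they read
$$X_{ij}\le x_i,\qquad X_{ij}\ge0,\qquad X_{ij}\ge x_i+x_j-1\qquad(1\le i,j\le n). \tag{2}$$
Define
$$\mathscr D_B=\left\{Y=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix} \,\middle|\, Y\succeq0,\ (x,X)\text{ satisfies (2)}\right\}.$$

For a matrix $Y$ of this form, put $V=X-xx^T$. By the definition of the convex hull, $Y\in\mathscr C$ if and only if some random vector in $\mathscr B$ has mean $x$ and covariance matrix $V$. If $Y\in\mathscr D_B$, then the Schur complement and the upper bounds in (2) give
$$V\succeq0,\qquad V_{ij}\le x_i(1-x_j)\qquad(1\le i,j\le n). \tag{3}$$
Taking $i=j$ shows that $x\in\mathscr B$.

**Theorem 2** *For $\mathscr F=\mathscr B\subset\Re^n$ we have $\mathscr C\subset\mathscr D_B$, with equality if $n=2$.*

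*Proof* The inclusion holds because $\mathscr D_B$ is convex and contains the matrices that generate $\mathscr C$. Now let $n=2$ and $Y\in\mathscr D_B$. The substitution $x_2\to1-x_2$ acts on $Y$ by a congruence and permutes the bounds, so it preserves both $\mathscr C$ and $\mathscr D_B$. It reverses the sign of $V_{12}$, so we may assume that $V_{12}\ge0$.

*Step 1: factor.* Put $d=(V_{11},V_{12})^T/\sqrt{V_{11}}$, or $d=0$ if $V_{11}=0$. Then $d\ge0$, and $V\succeq0$ gives
$$V=dd^T+\delta e_2e_2^T\quad\text{with }\delta\ge0.$$
By (3),
$$d_id_j\le x_i(1-x_j)\qquad\text{for all } i,j. \tag{4}$$

*Step 2: realize $dd^T$ by two points.* There is an $\alpha>0$ such that
$$p=x-\alpha d\in\mathscr B,\qquad q=x+d/\alpha\in\mathscr B.$$
If $d=0$, take $\alpha=1$. Otherwise take $\alpha=\min\{x_i/d_i \mid d_i>0\}=x_k/d_k$, which is positive because $0<d_k^2\le x_k(1-x_k)$. Then $0\le p\le x$, and (4) gives $x_j\le q_j=x_j+d_kd_j/x_k\le1$ for each $j$.

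Let $\xi$ equal $p$ with probability $1/(1+\alpha^2)$ and $q$ with probability $\alpha^2/(1+\alpha^2)$. Then $\xi$ has mean $x$ and covariance matrix $dd^T$.

*Step 3: round the second coordinate.* Put $\eta_1=\xi_1$ and, given $\xi$, let $\eta_2$ equal 1 with probability $\xi_2$ and 0 otherwise. Then $\eta\in\mathscr B$, $\mathbb E\eta=x$ and $\mathbb E\eta_1\eta_2=\mathbb E\xi_1\xi_2$, and $\eta_2$ has variance $x_2(1-x_2)$. Thus $\xi$ and $\eta$ give two matrices in $\mathscr C$ that agree with $Y$ except possibly in the entry $X_{22}$. Since
$$\operatorname{Var}\xi_2=d_2^2\ \le\ V_{22}\ \le\ x_2(1-x_2)=\operatorname{Var}\eta_2,$$
the matrix $Y$ lies on the segment between them. Hence $Y\in\mathscr C$. □

An invertible affine change of each coordinate transfers Theorem 2 to any rectangle $\{x\in\Re^2 \mid l\le x\le u\}$ with $l<u$, where the RLT constraints are formed from the bounds of that rectangle. The construction also gives an explicit decomposition, with the best possible bound on the number of points.

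**Corollary 1** *For $n=2$, every $Y\in\mathscr D_B$ is a convex combination of at most four matrices $\binom1y\binom1y^T$ with $y\in\mathscr B$, and four are sometimes necessary.*

*Proof* In the notation above, $0\le\delta\le x_2(1-x_2)-d_2^2$, so there is a $\theta\in[0,1]$ with $\theta^2\bigl(x_2(1-x_2)-d_2^2\bigr)=\delta$. The random vector $\zeta=\xi+\theta(\eta-\xi)$ takes at most four values, all in $\mathscr B$. Given $\xi$, the difference $\eta-\xi$ has mean zero, and $\mathbb E(\eta_2-\xi_2)^2=x_2(1-x_2)-d_2^2$. Hence $\zeta$ has mean $x$ and covariance matrix $dd^T+\delta e_2e_2^T=V$.

Conversely, suppose that a random vector $\zeta$ in $\mathscr B$ has mean $e/2$ and covariance matrix $I/4$. Then $\mathbb E\,\zeta_i(1-\zeta_i)=0$, so $\zeta$ takes only vertices as values. Since $\mathbb E\,\zeta_1\zeta_2=1/4$, each of the four vertices has probability $1/4$. □

Equality in Theorem 2 fails for $n=3$ [1, Section 3], and the proof shows where the dimension matters. Suppose that $n$ is arbitrary, $Y\in\mathscr D_B$, and $V=dd^T+D$ with $D\ge0$ diagonal. After complementing the variables with $d_i<0$, Step 2 applies unchanged, and Step 3 can be applied to each coordinate in turn. So $Y\in\mathscr C$ in this case too. The hypothesis $n=2$ serves only to guarantee that $V$ has this form.

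## 4 Triangulated polytopes

Let $\mathscr F=\mathscr P=\bigcup_{i=1}^k\mathscr T_i\subset\Re^n$ be a triangulated polytope. Write $\mathscr T_i=\{A_iz \mid z\in\mathscr S\subset\Re^{n+1}\}$, where the columns of $A_i$ are the $n+1$ vertices of the simplex $\mathscr T_i$. With $\hat A_i=\binom{e^T}{A_i}$, the relaxation of [1] can be written as
$$\mathscr D_P=\left\{\sum_{i=1}^k\hat A_iX_i\hat A_i^T \,\middle|\, X_i\in\mathrm{DNN}\ (i=1,\dots,k),\ \sum_{i=1}^kE\bullet X_i=1\right\}.$$

**Theorem 3** *For $\mathscr F=\mathscr P\subset\Re^n$ we have $\mathscr C\subset\mathscr D_P$, with equality if $n\le3$.*

*Proof* For $z\in\mathscr S$ and $y=A_iz$ we have
$$\hat A_i\,zz^T\hat A_i^T=\binom1y\binom1y^T. \tag{5}$$
The convex set $\mathscr D_P$ therefore contains the matrices that generate $\mathscr C$, which proves the inclusion.

Now let $n\le3$, take an element of $\mathscr D_P$, and put $\lambda_i=E\bullet X_i\ge0$. If $\lambda_i=0$, then $X_i=0$. Otherwise $X_i/\lambda_i$ belongs to $\mathscr K$ and has order $n+1\le4$, so (1) and (5) show that $\hat A_i(X_i/\lambda_i)\hat A_i^T\in\mathscr C$. As the $\lambda_i$ sum to one, the given element lies in $\mathscr C$. □

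The case $k=1$ is the representation for a triangle or a tetrahedron in [1, Corollary 1]. Taking the six tetrahedra $\{x \mid 0\le x_{\pi(1)}\le x_{\pi(2)}\le x_{\pi(3)}\le1\}$, one for each permutation $\pi$, gives the disjunctive representation of [1] for the 3-cube.
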